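# On D-Optimal Saturated Designs With Two Or Four Pivot Factors: When Is The Crossed Array Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The aim of this paper is to decide whether crossing two D-optimal saturated main-effect plans gives a D-optimal design when $p$ pivot factors interact with each of $k-1$ further two-level factors, but not with one another. For $p=1$ it always does, by a result of Domagni, Hedayat and Sinha. For $p=2$ we prove that it does if and only if $k=3$ or a Hadamard matrix of order $k$ exists. In all other cases we construct a better design, and for $k=5$ we find the optimum. For $p=4$ we prove the determinant bound $48^kk^{5k/2}$, which the crossed array attains whenever a Hadamard matrix of order $k$ exists. Finally, if the interaction between two pivots is also to be estimated, adding one run to the crossed array loses a factor of at least $\sqrt{k/8}$ in the determinant.

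## 1 Introduction

A two-level design is saturated if it has one run for each parameter of interest and estimates all of them. Its design matrix $D$ is then a non-singular $\{-1,1\}$-matrix of some order $N$. The design is D-optimal if $|\det D|$ is as large as the model permits, and its D-efficiency is $|\det D|^{2/N}/N$. Hedayat and Pesotan [10] studied such designs for the mean, the main effects and a chosen set of two-factor interactions. Domagni, Hedayat and Sinha [7] solved the case in which one factor, the *pivot*, interacts with $k-1$ others. They found the maximal determinant $2^k\Theta_k^2$, where $\Theta_k$ is the largest determinant of a $\{-1,1\}$-matrix of order $k$.

One of their optimal designs is a Kronecker product, and this raises a question about several pivots. Let $E_1,\dots,E_p$ and $F_2,\dots,F_k$ be two-level factors. Let $\mathcal G(k,p)$ be the set of saturated design matrices for the mean, all main effects and all interactions $E_aF_j$. These matrices have order $(p+1)k$, and we write $\Delta(k,p)$ for their largest absolute determinant. Combining every run of a D-optimal saturated main-effect plan for the $E_a$ with every run of such a plan for the $F_j$ gives the *crossed array*. Its absolute determinant is
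$$C(k,p)=\Theta_{p+1}^{\,k}\,\Theta_k^{\,p+1}.$$
The result of [7] says that $\Delta(k,1)=C(k,1)$. We ask whether this equality survives for more pivots.

The model is that of a compromise plan of class four [12], and of an experiment with control and noise factors. Earlier work on such plans concerns clear effects and orthogonal arrays [12, 16]. For approximate designs, a product of D-optimal designs is D-optimal in the product model [11, 14]; see [3] for a related result on interpolation points. That theory settles our question when Hadamard matrices of both orders $p+1$ and $k$ exist. It gives only Hadamard's bound for $p=2$ and $p=4$. To our knowledge the exact problem has not been treated for these values of $p$.

Call $k$ a *Hadamard order* if a Hadamard matrix of order $k$ exists. Our results fall into three parts.

1. For two pivots we prove that $\Delta(k,2)\le4^kk^{3k/2}$, and that $\Delta(k,2)=C(k,2)$ if and only if $k=3$ or $k$ is a Hadamard order. This holds for every $k$, including those for which $\Theta_k$ is unknown. We also prove that $\Delta(5,2)=\frac{28}{27}C(5,2)$.
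2. For four pivots we prove that $\Delta(k,4)\le48^kk^{5k/2}$. Hence the crossed array is D-optimal when $k$ is a Hadamard order.
3. For two pivots whose mutual interaction is also a parameter, we show that the crossed array with one added run is not D-optimal for any $k\ge4$. When $k$ is a Hadamard order we determine the maximal determinant within a factor of $\sqrt8$.

For two pivots our approach is to express the determinant through the null spaces of four blocks. For four pivots we relax the levels of the $F_j$ to real numbers and bound the spectrum of the Gram matrix.

We recall what we need about the maximal determinant problem; see the survey [5]. Hadamard's bound $\Theta_k\le k^{k/2}$ is attained exactly at the Hadamard orders. The values $\Theta_3,\dots,\Theta_7$ are $4,16,48,160,576$. Ehlich [8] and Wojtas [17] showed that an $n\times k$ matrix $A$ with entries $\pm1$ and $k$ odd satisfies
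$$\det AA^T\le(k-1)^{n-1}(k-1+n).\tag{1}$$

## 2 Construction of D-optimal saturated designs in $\mathcal G(k,2)$

### 2.1 Preliminaries

A run is described by the vectors $u=(1,E_1,\dots,E_p)^T$ and $x=(1,F_2,\dots,F_k)^T$, and its row in the design matrix is $(u\otimes x)^T$. Changing the sign of $u$ or $x$ only changes the sign of this row. We may therefore use arbitrary $\{-1,1\}$-vectors, and make their first entries $+1$ afterwards.

For $p=2$, group the runs by the four level combinations of the pivots. The design matrix becomes
$$D=\begin{bmatrix}A_1&A_1&A_1\\A_2&A_2&-A_2\\A_3&-A_3&A_3\\A_4&-A_4&-A_4\end{bmatrix},\tag{2}$$
where $A_i$ is an $n_i\times k$ matrix with entries $\pm1$ and $n_1+n_2+n_3+n_4=3k$. If $D$ is non-singular, each $A_i$ has independent rows. In the crossed array one block is empty and the other three are equal.

As an example take $k=5$ and
$$A_1=\begin{bmatrix}+&+&+&-&-\\+&+&-&+&-\\+&+&-&-&+\end{bmatrix},\quad A_2=\begin{bmatrix}+&+&+&+&+\\+&+&+&-&-\\+&-&+&+&-\\+&-&-&-&+\end{bmatrix},$$
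$$A_3=\begin{bmatrix}+&+&+&+&+\\+&+&-&+&-\\+&-&-&+&+\\+&-&+&-&-\end{bmatrix},\quad A_4=\begin{bmatrix}+&+&+&+&+\\+&+&-&-&+\\+&-&+&-&+\\+&-&-&+&-\end{bmatrix}.\tag{3}$$
We shall see that this 15-run design is D-optimal and that the crossed array is not.

**Definition 1.** We use the following notation.

1. For a matrix $A$ with independent rows, $\operatorname{vol}A=\sqrt{\det AA^T}$. For a matrix $W$ with independent columns, $\operatorname{vol}W=\sqrt{\det W^TW}$. An empty matrix has volume $1$.
2. The vectors $u_1,\dots,u_4$ are $(1,1,1)^T$, $(1,1,-1)^T$, $(1,-1,1)^T$, $(1,-1,-1)^T$, and $s_i$ is the product of the entries of $u_i$.
3. $H$ is the Hadamard matrix of order $4$ with rows $(u_i^T,s_i)$.
4. $\mathbf 1$ is the all-ones vector and $J$ is the all-ones matrix.

### 2.2 A determinant formula and an upper bound

**Lemma 1.** *Suppose that each $A_i$ in (2) has independent rows.*

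*(a) Complete $A_i$ to a real non-singular matrix $M_i$ by appending $k-n_i$ rows. Let $W_i$ consist of the last $k-n_i$ columns of $M_i^{-1}$, and let $W=[W_1\ W_2\ W_3\ W_4]$, a square matrix of order $k$. Then*
$$|\det D|=4^k\,|\det W|\prod_{i=1}^4|\det M_i|.$$

*(b) If instead the columns of $W_i$ are any basis of the null space of $A_i$, then*
$$|\det D|=4^k\,|\det W|\prod_{i=1}^4\frac{\operatorname{vol}A_i}{\operatorname{vol}W_i}.$$

*Proof.* Put $\Omega=\operatorname{diag}(M_1,\dots,M_4)(H\otimes I_k)$, so that $|\det\Omega|=16^k\prod|\det M_i|$. We obtain $D$ from $\Omega$ by deleting the appended rows and the last $k$ columns. The last $k$ rows of $\Omega^{-1}$ are $\frac14[s_1M_1^{-1}\ \cdots\ s_4M_4^{-1}]$. Jacobi's identity for complementary minors gives $|\det D|=|\det\Omega|\cdot4^{-k}|\det W|$, which is (a).

For (b), append the rows of $(W_i^TW_i)^{-1}W_i^T$ to $A_i$. The last columns of $M_i^{-1}$ are then $W_i$, and $|\det M_i|=\operatorname{vol}A_i/\operatorname{vol}W_i$. ∎

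**Theorem 1.** *Every $D\in\mathcal G(k,2)$ satisfies $|\det D|\le4^kk^{3k/2}$. Equality holds if and only if each $A_i$ has orthogonal rows and the four null spaces are mutually orthogonal.*

*Proof.* Use orthonormal bases in Lemma 1(b). Hadamard's inequality gives $|\det W|\le1$ and $\operatorname{vol}A_i\le k^{n_i/2}$, with equality exactly under the stated conditions. ∎

Since $\Theta_3=4$, the crossed array attains this bound when $k$ is a Hadamard order.

### 2.3 Designs that beat the crossed array

Let $M$ be a $\{-1,1\}$-matrix of order $k\ge2$ with $|\det M|=\Theta_k$. Let $c^T$ be a row of $M$ and $w$ the corresponding column of $M^{-1}$. Replacing $c$ by $y$ multiplies the determinant by $y^Tw$. Hence $y^Tw\le1=c^Tw$ for every $\{-1,1\}$-vector $y$, and so
$$\|w\|_1=1,\qquad c_jw_j=|w_j|\quad(1\le j\le k).\tag{4}$$
Let $\Sigma_r$ be the sum of the $r$ largest of the numbers $|w_j|$. Define
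$$\delta(w)=2\Sigma_{\lfloor k/2\rfloor}-1,\qquad\delta'(w)=2\Sigma_{\lceil k/2\rceil}-1\ \ge\ \delta(w).$$

**Lemma 2.** *For every column $w$ of $M^{-1}$ there is a matrix of the form (2) with*
$$|\det D|=|1+\delta(w)\delta'(w)|\cdot C(k,2).$$

*Proof.* Permute rows, and permute and negate columns, so that $c=\mathbf 1$ is the last row and $w_1\ge\dots\ge w_k\ge0$. Let $d$ have $\lfloor k/2\rfloor$ entries $+1$ followed by $\lceil k/2\rceil$ entries $-1$. Obtain $M'$ from $M$ by reversing the order of the columns and then multiplying column $j$ by $d_j$. The last column $w'$ of $M'^{-1}$ has entries $w'_j=d_jw_{k+1-j}$.

Take $A_1=M$. Let $A_2$ and $A_3$ be $M$ and $M'$ without their last rows, and let $A_4$ have the two rows $\mathbf 1^T$ and $d^T$. Apply Lemma 1(a) with $M_1=M_2=M$, $M_3=M'$ and any completion $M_4$. Then $W=[w\ w'\ W_4]$ and
$$M_4W=\begin{bmatrix}A_4[w\ w']&0\\ *&I\end{bmatrix},\qquad A_4[w\ w']=\begin{bmatrix}1&-\delta'(w)\\ \delta(w)&1\end{bmatrix}.$$
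Therefore $|\det D|=4^k\Theta_k^3\,|1+\delta(w)\delta'(w)|$. ∎

The crossed array is thus beaten as soon as one column has $\delta(w)>0$. The next lemma shows that such a column nearly always exists.

**Lemma 3.** *If $k\ge6$ is not a Hadamard order, then $\delta(w)>0$ for some column $w$ of $M^{-1}$.*

*Proof.* Suppose that $\delta(w)\le0$ for every column.

If $k$ is even, this forces $|w_j|=1/k$ for all $j$. By (4) we get $M^{-1}=M^T/k$, so $M$ is a Hadamard matrix, a contradiction.

Now let $k\ge7$ be odd. Fix a row $c^T$ and its column $w$, and let $\mu$ be the median of the numbers $|w_j|$. Then
$$\sum_j\big||w_j|-\mu\big|=\delta(w)+\mu\le\mu.$$
In particular $\mu>0$, and by (4) we can write $w=\mu(c+e)$ with $\|e\|_1\le1$. For any other row $b^T$ we have $b^Tw=0$, so $b^Te=-b^Tc$ is an odd integer. It follows that
$$|b^Tc|=|b^Te|=\|e\|_1=1.\tag{5}$$

This applies to every pair of rows. Negate rows so that each has an even number of entries $-1$. All inner products are then congruent to $k$ modulo $4$. Hence $MM^T=(k-\eta)I+\eta J$, where $\eta=\pm1$ and $\eta\equiv k\pmod4$. Note that $\|w\|_2^2$ is a diagonal entry of $(MM^T)^{-1}$.

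1. Let $\eta=-1$. Then $\|w\|_2^2=2/(k+1)$. The projection of $w$ on $c$ is $c/k$, and $1=c^Tw\ge\mu(k-1)$. Therefore
$$\frac2{k+1}-\frac1k=\|w-c/k\|_2^2\le\|w-\mu c\|_2^2\le\mu^2\le\frac1{(k-1)^2}.$$
This says $(k-1)^3\le k(k+1)$, which is false for $k\ge7$.

2. Let $\eta=1$. Then $\|w\|_2^2=2/(2k-1)$, and the least eigenvalue of $M^TM$ is $k-1$. By (5), every row other than $c^T$ agrees with $\pm\operatorname{sign}(e)$ on the support of $e$. Suppose this support contains two positions. Then some vector $z$ with entries $\pm1$ in these two positions and zeros elsewhere is orthogonal to all those rows. This gives $\|Mz\|_2^2\le4<(k-1)\|z\|_2^2$, which is impossible.

   So $e$ has a single non-zero entry, equal to $\pm1$. Up to order, the numbers $|w_j|$ are $(2,1,\dots,1)/(k+1)$ or $(0,1,\dots,1)/(k-1)$. Thus $2/(2k-1)$ equals $(k+3)/(k+1)^2$ or $1/(k-1)$. The first equation forces $k=5$ and the second has no solution. ∎

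The orders $3$ and $5$ need a separate argument.

**Theorem 2.** *We have $\Delta(3,2)=2^{12}=C(3,2)$ and $\Delta(5,2)=56\cdot2^{21}=\frac{28}{27}C(5,2)$. The design (3) is D-optimal in $\mathcal G(5,2)$.*

*Proof.* We first evaluate (3). The null space of $A_1$ has the basis $(1,-1,0,0,0)$, $(1,0,1,1,1)$. The null spaces of $A_2,A_3,A_4$ are spanned by
$$(1,1,-2,1,-1),\qquad(1,1,-1,-2,1),\qquad(1,1,1,-1,-2).$$
Eliminating the first two coordinates reduces $|\det W|$ to the determinant of the circulant with first row $(4,1,3)$, which is $56$. The ratios $\operatorname{vol}A_i/\operatorname{vol}W_i$ are $\sqrt{112/7}=4$ for $i=1$ and $\sqrt{512/8}=8$ for $i>1$. Lemma 1(b) gives $|\det D|=56\cdot2^{21}$, whereas $C(5,2)=54\cdot2^{21}$.

We turn to the upper bounds. Let $D\in\mathcal G(k,2)$. If some block is empty, the other three are square, and Lemma 1 gives $|\det D|\le C(k,2)$. So assume that every $n_i\ge1$.

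The maximal minors of $A_i$ are divisible by $2^{n_i-1}$; write their greatest common divisor as $2^{n_i-1}g_i$. Let the columns of $W_i$ be a basis of the lattice $L_i=\{z\in\mathbb Z^k:A_iz=0\}$. A primitive lattice in $\mathbb Z^k$ has the same covolume as its orthogonal lattice [13], so $\operatorname{vol}A_i/\operatorname{vol}W_i=2^{n_i-1}g_i$. Put
$$v_i=\frac{\det A_iA_i^T}{4^{n_i-1}}=g_i^2\det W_i^TW_i\in\mathbb Z,\qquad t=g_1g_2g_3g_4\,|\det W|.$$
Lemma 1(b) and Fischer's inequality give
$$|\det D|=2^{5k-4}\,t,\qquad t^2\le v_1v_2v_3v_4.$$
Every vector of $L_i$ has an even coordinate sum. Hence its squared length is even, and $\det W$ is even.

For $k=3$, the bound (1) gives $v_i\le3,2,1$ for $n_i=1,2,3$. Thus $v_i\le2^{3-n_i}$ and $t^2\le8$. So $t\le2$, as required.

For $k=5$, the bound (1) gives $v_i\le n_i+4\le9$. The four numbers $n_i+4$ have sum $31$, so $t^2\le7\cdot8^3=3584<60^2$. It remains to exclude $t=58$, for which $t^2=3364$.

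Suppose $t=58$. Since $\frac89\cdot3584<3364$, we must have $v_i=n_i+4$ for every $i$. If $n_i=5$ then $g_i=3$, which does not divide $58$. So, after relabelling, the $n_i$ are $3,4,4,4$ and the $v_i$ are $7,8,8,8$. Then each $g_i\le2$. As $\det W$ is even and $4\nmid58$, all $g_i$ equal $1$.

For $i>1$ the lattice $L_i$ is now generated by a primitive vector $y_i$ of squared length $8$, that is, by a signed permutation of $(2,1,1,1,1)$. The lattice $L_1$ is even, of rank $2$ and of Gram determinant $7$. A reduced basis of it therefore has Gram matrix $\begin{bmatrix}2&1\\1&4\end{bmatrix}$. The two basis vectors have respectively two and four non-zero entries, all $\pm1$, and their supports meet in one position. So the supports cover all five positions.

A basis vector whose support contains the position of the entry $\pm2$ of $y_i$ has an odd inner product with $y_i$. Hence $y_i$ is not orthogonal to $L_1$, and the Gram determinant of $[W_1\ y_i]$ is less than $56$. This determinant is even, because the Gram matrix is symmetric, integral, of odd order and has even diagonal. So the squared distance from $y_i$ to the span of $L_1$ is at most $54/7$. Consequently
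$$t^2=(\det W)^2\le7\,(54/7)^3<3364,$$
a contradiction. ∎

**Theorem 3.** *The crossed array is D-optimal in $\mathcal G(k,2)$ if and only if $k=3$ or $k$ is a Hadamard order.*

*Proof.* Theorem 1 covers the Hadamard orders, which include $1$, $2$ and $4$. Theorem 2 covers $k=3$ and $k=5$. For every other $k$, Lemmas 2 and 3 give a design with $|\det D|>C(k,2)$. ∎

### 2.4 Algorithm for the construction of an element of $\mathcal G(k,2)$

- **Step 1:** If $k=5$, use (3). Otherwise select a $\{-1,1\}$-matrix $M$ of order $k$ with $|\det M|=\Theta_k$.
- **Step 2:** If $k=3$ or $M$ is a Hadamard matrix, split the rows of $M$ into four groups, some of which may be empty. Let $A_i$ consist of the rows outside group $i$. By Lemma 1(a), $|\det D|=C(k,2)$, so the design is D-optimal. Nearly equal groups give nearly balanced pivots.
- **Step 3:** Otherwise choose a column $w$ of $M^{-1}$ with $\delta(w)>0$ and form the blocks of Lemma 2. This design is strictly better than the crossed array. We do not claim that it is D-optimal.

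## 3 Construction of D-optimal saturated designs in $\mathcal G(k,4)$

### 3.1 Preliminaries

With four pivots there are sixteen blocks, and we use a spectral argument in place of Lemma 1. Let $V$ be the set of the sixteen vectors in $\{-1,1\}^5$ with an even number of entries $-1$. Every vector in $\{-1,1\}^5$ lies in $V$ up to sign, and
$$\sum_{u\in V}uu^T=16I_5.$$
Distinct vectors of $V$ have inner product $1$ or $-3$. We write $u\sim v$ if $u^Tv=-3$. The resulting graph, the Clebsch graph, has no triangle, since the sum of three mutually adjacent vectors would have squared length $15-18<0$.

Let $B$ be its adjacency matrix and let $\Gamma=(u^Tv)_{u,v\in V}$. Then $\Gamma=4I+J-4B$ and $\Gamma^2=16\Gamma$. Hence
$$B+I=\tfrac14J+2R,\qquad\text{where }R=I-\tfrac18\Gamma\text{ is an orthogonal matrix}.\tag{6}$$

### 3.2 The upper bound

The proof below uses two familiar devices. One is the passage to isotropic position, as in Barthe [1] and Forster [9]. The other is the use of a Hermite interpolant to bound a function by a polynomial, as in Cohn and Kumar [6].

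**Theorem 4.** *Let $u_1,\dots,u_{5k}\in\{-1,1\}^5$ and let $x_1,\dots,x_{5k}$ be unit vectors in $\mathbb R^k$. The matrix $D$ with rows $(u_i\otimes x_i)^T$ satisfies*
$$|\det D|\le48^k.$$
*Equality holds if and only if $\sum_ix_ix_i^T=5I_k$ and $x_i^Tx_j=0$ whenever $i\ne j$ and $|u_i^Tu_j|\ne1$.*

*Proof.* We may take all $u_i$ in $V$. Keeping them fixed, choose the $x_i$ to maximize $|\det D|$. We may assume that the maximum is positive.

**1. Structure of a maximizer.** The vectors $x_i$ with a common value $u_i=u$ are independent. Replacing them by an orthonormal basis of their span divides $|\det D|$ by their volume, which is at most $1$. By maximality they are already orthonormal. So $P_u=\sum_{i:u_i=u}x_ix_i^T$ is an orthogonal projection.

The matrix $S=\frac15\sum_ix_ix_i^T$ is positive definite with trace $k$, so $\det S\le1$, with equality only for $S=I$. Replacing each $x_i$ by $S^{-1/2}x_i/\|S^{-1/2}x_i\|_2$ multiplies $|\det D|$ by
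$$(\det S)^{-5/2}\Big/\prod_i\|S^{-1/2}x_i\|_2.$$
The product is at most $1$, because $\sum_i\|S^{-1/2}x_i\|_2^2=5k$. By maximality $S=I$, that is,
$$\sum_{u\in V}P_u=5I.\tag{7}$$

Let $X=(x_i^Tx_j)$. By (7), $X^2=5X$, and $X$ has rank $k$. Put $K_{ij}=X_{ij}$ if $u_i\sim u_j$, and $K_{ij}=0$ otherwise. Then
$$DD^T=4I+Y,\qquad Y=X-4K.$$
Also $D^TD=\sum_uuu^T\otimes P_u\preceq16I$. So the eigenvalues of $Y$ lie in $(-4,12]$.

If $K=0$, then $\det DD^T=4^{4k}9^k=48^{2k}$. Assume from now on that $K\ne0$, and put
$$\varepsilon=\operatorname{tr}K^2=\operatorname{tr}XK>0,\qquad\beta=\operatorname{tr}XK^2.$$
Since the graph has no loops and no triangles, $\operatorname{tr}K=\operatorname{tr}K^3=0$.

**2. We claim that $\beta\le\frac{33}8\varepsilon$.** Define the symmetric matrix $T=\sum_{i,j}K_{ij}x_ix_j^T$, and let $\tau=\operatorname{tr}T^2=\operatorname{tr}(XKXK)$. For $u,v\in V$ put
$$q_{uv}=\operatorname{tr}(P_uTP_vT)=\sum_{u_i=u,\ u_j=v}(x_i^TTx_j)^2\ge0.$$
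By (7), $\sum_{u,v}q_{uv}=25\tau$. In the Frobenius inner product we have $q_{uv}=\langle TP_u,P_vT\rangle$ and
$$\sum_u\|TP_u\|^2=\sum_v\|P_vT\|^2=5\tau.$$
As $R$ is orthogonal, the Cauchy–Schwarz inequality gives $\sum R_{uv}q_{uv}\le5\tau$. Thus by (6),
$$\sum_{u\sim v}q_{uv}\le\sum_{u,v}(B+I)_{uv}\,q_{uv}\le\tfrac{25}4\tau+10\tau=\tfrac{65}4\tau,$$
where the sums run over ordered pairs. A second use of Cauchy–Schwarz gives
$$\tau^2=\Big(\sum_{i,j}K_{ij}\,x_i^TTx_j\Big)^2\le\varepsilon\sum_{u\sim v}q_{uv}\le\tfrac{65}4\varepsilon\tau.$$
So $\tau\le\frac{65}4\varepsilon$. Finally $Q=I-X/5$ is an orthogonal projection, and therefore
$$0\le\|QKQ\|^2=\varepsilon-\tfrac25\beta+\tfrac1{25}\tau\le\tfrac{33}{20}\varepsilon-\tfrac25\beta.$$
This proves the claim.

**3. A polynomial bound.** Let $h$ be the polynomial of degree at most $4$ that interpolates $\log(4+y)$ at the nodes $0,0,5,5,12$. For $y\in(-4,12]$ the remainder $\log(4+y)-h(y)$ is a positive multiple of $y^2(y-5)^2(y-12)$, since the fifth derivative of the logarithm is positive. So $\log(4+y)\le h(y)$ on this interval. With $z=y(y-5)$ we have
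$$h(y)=\log4+a_1y+a_2z+a_3yz+a_4z^2,$$
where
$$a_1=\tfrac15\log\tfrac94,\qquad a_2=\tfrac15\big(a_1-\tfrac14\big),\qquad a_3=\tfrac1{25}\big(\tfrac{13}{36}-2a_1\big),$$
$$a_4=\frac{\log4-12a_1-84a_2-1008a_3}{7056}.$$
Numerically $a_2=-0.017562\ldots$, $a_3=0.001469\ldots$ and $a_4=-0.0000802\ldots$.

Put
$$Z=Y^2-5Y=20K-4(XK+KX)+16K^2,\qquad\sigma=\frac{8\beta}\varepsilon-20.$$
By part 2, $\sigma\le13$. Using $X^2=5X$ and $\operatorname{tr}K=\operatorname{tr}K^3=0$, we find
$$\operatorname{tr}Y=5k,\qquad\operatorname{tr}Z=8\varepsilon,\qquad\operatorname{tr}KZ=-\sigma\varepsilon,\qquad\operatorname{tr}XZ=(2\sigma+20)\varepsilon.$$
Hence $\operatorname{tr}YZ=(6\sigma+20)\varepsilon$, and $\operatorname{tr}Z^2\ge(\operatorname{tr}KZ)^2/\varepsilon=\sigma^2\varepsilon$. Since $a_4<0$,
$$\log\det DD^T\le\operatorname{tr}h(Y)\le2k\log48+\varepsilon\,\varphi(\sigma),$$
where
$$\varphi(\sigma)=8a_2+(6\sigma+20)a_3+a_4\sigma^2.$$
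The function $\varphi$ is increasing on $(-\infty,13]$, because $6a_3+26a_4>0$. Moreover
$$\varphi(13)<-8(0.0175)+98(0.0015)-169(0.00008)<0.$$
So $|\det D|<48^k$ whenever $K\ne0$.

This proves the bound. Any system attaining it is a maximizer, so it has the structure found in part 1 and has $K=0$. These are the stated conditions. Conversely, they imply $DD^T=4I+X$ with $X^2=5X$, which gives equality. ∎

**Corollary 1.** *For every $k$ we have $\Delta(k,4)\le48^kk^{5k/2}$. If $k$ is a Hadamard order, then $\Delta(k,4)=C(k,4)=48^kk^{5k/2}$.*

*Proof.* Divide each vector $x$ by $\sqrt k$, apply Theorem 4 and use $\Theta_5=48$. ∎

**Remark 1.** Theorem 4 does not follow from a general principle about Kronecker products. Any three of the vectors
$$e_1,\quad e_2,\quad e_3,\quad e_1-e_2,\quad e_2-e_3,\quad e_3-e_1$$
in $\mathbb R^3$ have determinant $0$ or $\pm1$. Pair them with the unit vectors of the plane at angles $90^\circ,150^\circ,30^\circ,30^\circ,90^\circ,150^\circ$. The six Kronecker products have absolute determinant $2\cos^330^\circ>1$.

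### 3.3 Algorithm for the construction of an element of $\mathcal G(k,4)$

Let $k$ be a Hadamard order.

- **Step 1:** Let $u_1^T,\dots,u_5^T$ be the rows of $J_5-2I_5$, and select Hadamard matrices $H_1,\dots,H_5$ of order $k$.
- **Step 2:** Stack the blocks $u_i^T\otimes H_i$, and negate rows where needed to make the first column $\mathbf 1$. The equality conditions of Theorem 4 hold, so the design is D-optimal.

## 4 Saturated designs that include the interaction of two pivots

Let $\mathcal G^+(k,2)$ be the set of saturated design matrices for the mean, the main effects and *all* two-factor interactions that involve $E_1$ or $E_2$. The only new parameter is $E_1E_2$, so the order is $3k+1$. Write $\Delta^+(k)$ for the largest absolute determinant. In the notation of Definition 1, a run $(u_i,x)$ has the row $((u_i\otimes x)^T,\ s_ix_1)$.

The obvious design adds one run to the crossed array. It is non-singular only if that run uses the fourth level combination of the pivots. As the proof below shows, its absolute determinant is then $4^{k+1}\Theta_k^3$.

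**Theorem 5.** *For every $k\ge2$,*
$$\Big(\frac12+\frac{k-1}{\sqrt{8k}}\Big)\,4^{k+1}\Theta_k^3\ \le\ \Delta^+(k)\ \le\ 4^{k+1}k^{(3k+1)/2}.$$
*In particular, the crossed array with one added run is not D-optimal for $k\ge4$, and it loses a factor of at least $\sqrt{k/8}$. If $k$ is a Hadamard order, this factor is at most $\sqrt k$.*

*Proof.* For the upper bound, repeat the proof of Lemma 1(b) with orthonormal bases, deleting only the last $k-1$ columns of $\Omega$. Now $W$ has $k-1$ columns, and
$$|\det D|=4^{k+1}\,|\det W^-|\prod_i\operatorname{vol}A_i,$$
where $W^-$ is $W$ without its first row. Hadamard's inequality gives the bound.

For the lower bound, let $M$ have first column $\mathbf 1$ and $|\det M|=\Theta_k$. Denote its rows by $c_j^T$ and the columns of $M^{-1}$ by $w^{(j)}$. Fix $S\subseteq\{1,\dots,k\}$. Take $A_1=A_2=M$, let $A_3$ consist of the rows in $S$, and let $A_4$ consist of the other rows. By Lemma 1(a), these $3k$ runs form an element of $\mathcal G(k,2)$ with absolute determinant $4^k\Theta_k^3$.

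Add the run $(u_4,y)$, where $y=\sum_j\alpha_jc_j$ and $\alpha_j=y^Tw^{(j)}$. Its row is
$$\sum_j\alpha_j\,((u_4\otimes c_j)^T,\ s_4).$$
For $j\notin S$ the $j$-th term is a multiple of an existing row. For $j\in S$, the relation $\sum_is_iu_i=0$ shows that $((u_4\otimes c_j)^T,-3s_4)$ is a combination of three existing rows. Row operations therefore reduce the new row to $(0,\ 4s_4\sum_{j\in S}\alpha_j)$. Hence
$$|\det D|=4^{k+1}\Theta_k^3\,|y^Tz_S|,\qquad z_S=\sum_{j\in S}w^{(j)}.$$
When $S$ contains all indices, $z_S=M^{-1}\mathbf 1=e_1$, and we recover the crossed array with one added run. For general $S$, the best $y$ gives $|y^Tz_S|=\|z_S\|_1$.

We now average over $S$, in the manner of Best's bound on the excess of a Hadamard matrix [2]. For uniformly random $S$ we have $z_S=\frac12e_1+\frac12M^{-1}\xi$, where $\xi$ is a vector of independent random signs. The first coordinate has mean $\frac12$, so its mean absolute value is at least $\frac12$.

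Each row of $M^{-1}$ has inner product $1$ with a column of $M$, so its length is at least $k^{-1/2}$. Khintchine's inequality with the sharp constant [15] states that $\mathbb E|r^T\xi|\ge\|r\|_2/\sqrt2$. Thus each of the other $k-1$ coordinates has mean absolute value at least $1/\sqrt{8k}$. So some $S$ satisfies
$$\|z_S\|_1\ge\frac12+\frac{k-1}{\sqrt{8k}}.$$
This number exceeds $\sqrt{k/8}$, and it exceeds $1$ when $k\ge4$. ∎

## 5 Discussion about $\mathcal G(k,2)$ and $\mathcal G(k,4)$: determinants and efficiencies

Table 1 lists the small cases for two pivots. The entries for $k=6$ and $k=7$ come from Lemma 2, applied to
$$M=\begin{bmatrix}J_3&J_3-2I_3\\2I_3-J_3&J_3\end{bmatrix}\qquad\text{and}\qquad M=\begin{bmatrix}-1&\mathbf 1^T\\ \mathbf 1&\operatorname{circ}(1,1,-1,1,-1,-1)\end{bmatrix}.$$
In the first case the first column of $M^{-1}$ is $(1,1,1,-3,2,2)^T/10$, so $\delta=\delta'=2/5$. In the second case the second column is $(3,2,5,-1,2,-4,-1)^T/18$, so $\delta=1/3$ and $\delta'=5/9$.

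| $k$ | Runs | $C(k,2)$ | $\Delta(k,2)$ | Ratio |
|---|---|---|---|---|
| 3 | 9 | $2^{12}$ | $2^{12}$ | $1$ |
| 4 | 12 | $2^{20}$ | $2^{20}$ | $1$ |
| 5 | 15 | $27\cdot2^{22}$ | $28\cdot2^{22}$ | $28/27$ |
| 6 | 18 | $125\cdot2^{27}$ | $\ge145\cdot2^{27}$ | $\ge29/25$ |
| 7 | 21 | $729\cdot2^{32}$ | $\ge864\cdot2^{32}$ | $\ge32/27$ |
| 8 | 24 | $2^{52}$ | $2^{52}$ | $1$ |

*Table 1: The crossed array and the maximal determinant in $\mathcal G(k,2)$.*

The bounds of Theorem 1 and Corollary 1 lie below Hadamard's bound for unrestricted matrices of the same order by the factors $(27/16)^{k/2}$ and $(3125/2304)^{k/2}$. The D-efficiency of a saturated design is therefore at most
$$\frac{16^{1/3}}3\approx0.840\quad\text{in }\mathcal G(k,2),\qquad\frac{48^{2/5}}5\approx0.941\quad\text{in }\mathcal G(k,4).$$
Both values are attained at the Hadamard orders. It is known that $\Theta_k^{2/k}/k\to1$ (see [4]), so they are also the limits of the optimal D-efficiency as $k\to\infty$ through all integers. By the same fact, the corresponding limit is $1$ for one pivot and for three pivots.

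## 6 Concluding remarks

With one pivot, the design problem reduces to the maximal determinant problem through a product formula [7]. With two pivots the product formula holds at $k=3$ and at the Hadamard orders, and nowhere else. In particular, the Hadamard conjecture is equivalent to the D-optimality of the crossed array in $\mathcal G(k,2)$ for every $k$ divisible by $4$.

We have not determined $\Delta(k,2)$ when $k\ge6$ is not a Hadamard order. For Hadamard orders $k$, the crossed array is now known to be D-optimal for every $p\le4$. Whether it remains so for all $p$ is open. The first undecided case is $p=5$, and Remark 1 shows that a proof would have to use special properties of $\{-1,1\}$-vectors.
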